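\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtcolorbox{parameterbox}{colback=white,colframe=black,colbacktitle=black!5,
  coltitle=black,fonttitle=\bfseries,title={Choice of parameters.},
  boxrule=0.5pt,arc=0pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{protocol}{Protocol}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Rej}{\operatorname{Rej}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Fprod}{F_{\mathrm{prod}}}
\newcommand{\vep}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
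\newcommand{\ip}[2]{\langle#1|#2\rangle}
\newcommand{\ev}[2]{\langle#1|#2|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\title{Elementary proofs for fully tolerant product state testing\\
and closest product state learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bao, Helsen and Nguyen showed that the largest fidelity $\Fprod$ of an unknown
$n$-qudit state with a product state can be tested, at any two thresholds, from
a number of copies independent of $n$ and of the local dimension $d$. We give a
short proof from first principles, with a better dependence on the gap. The
acceptance probability $Z_k$ of the $k$-copy product test satisfies
$\Fprod^2\le Z_k^{2/k}\le\Fprod^2+16/\sqrt k$. The reason is a purity
increment: among copies that have passed the test, measuring one makes the
others purer, unless each is already close in Hilbert--Schmidt norm to a
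multiple of a product state.

We also give an elementary proof of their second theorem, on learning the
closest product state. Our learner sweeps over the qudits from left to right,
measures one copy at a time, and uses
$2^{\widetilde O(\vep^{-7})}\,\widetilde O(n^2d)$ copies. It needs no random
coloring, cloning or singular value transformation.
\end{abstract}

\section{Introduction}

The simplest description of a state of many qudits is a \emph{product state}
$\ket x=\ket{x_1}\otimes\cdots\otimes\ket{x_n}$, where the $\ket{x_i}$ are unit
vectors. How well such a description can fit a density operator $\rho$ is
measured by
\begin{equation}
  \Fprod(\rho):=\max_{x\text{ a product state}}\ev x\rho .
\end{equation}
Harrow and Montanaro~\cite{HM13} showed that a two-copy test separates
$\Fprod=1$ from $\Fprod\le1-\vep$, whatever the size of the system. Its
analysis was simplified by Soleimanifar and Wright~\cite{SW22} and made exact
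by Beckey, Jeronimo and Wu~\cite{BJW26}. The $k$-copy version of the test was
analyzed for two parties by She and Yuen~\cite{SY22}, and with bounds depending
on $n$ and $d$ by Weinbrenner et al.~\cite{WRGYG26}. On the learning side,
Bakshi et al.~\cite{Bakshi} find a nearly optimal product state of $n$ qubits
in time $n^{\poly(1/\vep)}$. We consider the two problems studied by Bao,
Helsen and Nguyen~\cite{BHN26}.

\begin{center}
\fbox{\begin{minipage}{0.96\linewidth}
The input consists of copies of a density operator $\rho$ on
$(\C^d)^{\otimes n}$, with $n\ge1$ and $d\ge2$. An algorithm may fail with
probability $\delta\in(0,1/2)$.

\medskip\noindent
\textbf{Problem 1.1 (Fully tolerant testing).}
Given $0\le b<a\le1$, accept if $\Fprod(\rho)\ge a$ and reject if
$\Fprod(\rho)\le b$.

\medskip\noindent
\textbf{Problem 1.2 (Agnostic learning).}
Given $0<\vep\le1$, write down a product state $\ket u$ with
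$\ev u\rho\ge\Fprod(\rho)-\vep$.
\end{minipage}}
\end{center}

\subsection{Results}

We reprove both main theorems of~\cite{BHN26}, each with somewhat better
bounds.

\paragraph{Fully Tolerant Testing}
Theorem~1.1 of~\cite{BHN26} gives the following with exponent $5$ in place
of~$4$.

\begin{theorem}[Fully tolerant tester]\label{thm:tester}
Problem 1.1 can be solved with $2^{\widetilde O((a-b)^{-4})}\log\frac2\delta$
copies and $2^{\widetilde O((a-b)^{-4})}\,n\log d\,\log\frac2\delta$
operations.
\end{theorem}

The proof in~\cite{BHN26} merges the qudits into randomly colored blocks, and
compares the two product fidelities by refining one block at a time, using the
main theorem of~\cite{BJW26}. It then truncates the spectrum of every block and
bounds the pieces by Haar integration, Minkowski's inequality and majorization.
Our proof uses none of these steps and has no auxiliary parameter besides $k$.
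It consists of Lemmas~\ref{lem:two-copy}, \ref{lem:purity}
and~\ref{lem:definetti} and a one-paragraph deduction. The only result it
quotes is Hoeffding's inequality.

\paragraph{Agnostic Learning}
Theorem~1.2 of~\cite{BHN26} gives the following with exponent $8$ in place
of~$7$, and with $(nd)^2$ in place of $n^2d$.

\begin{theorem}[FPT agnostic learner]\label{thm:learner}
Problem 1.2 can be solved with
$2^{\widetilde O(\vep^{-7})}\,n^2d\,\poly\log\frac{nd}\delta$ copies and
$2^{\widetilde O(\vep^{-7})}\,n^3d^2\poly\log\frac{nd}\delta$ operations.
\end{theorem}

The learner of~\cite{BHN26} builds spectral projectors from samples, implements
Werner's cloning channel on subspaces with no known basis, and runs a qudit
extension of the high-fidelity learner of~\cite{Bakshi} on the clones. Ours
only estimates probabilities and top eigenvectors of matrices of size at most
$nd$, by standard single-copy tomography.

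\subsection{Technical Overview}

The two proofs share one ingredient, a two-line lower bound on the rejection
probability of the two-copy test (Lemma~\ref{lem:two-copy}). It is a variant of
the site-by-site analysis of~\cite{SW22}. Apart from this,
Sections~\ref{sec:tester} and~\ref{sec:learner} are independent.

\subsubsection{Fully Tolerant Testing Algorithm}

Take copies that have passed the product test, and let $\sigma$ be the state of
one of them. If two copies are nearly uncorrelated in Hilbert--Schmidt norm,
then $\sigma^2$ nearly passes the two-copy test, so $\sigma$ is close to a
multiple of a product state. If they are correlated, then measuring one raises
the expected purity of the others. Purity never exceeds one, which limits how
often this can happen. The result is a de Finetti inequality free of $n$ and
$d$. We then write $Z_k$ as a product of $k$ conditional probabilities and
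apply the inequality to each.

Conditioning until correlations disappear is a known method. It appears in
global correlation rounding~\cite{BRS11} and in the de Finetti theorems of
Brand\~ao and Harrow~\cite{BH13}. It is also known that suitable measurements
detect the Hilbert--Schmidt norm with no loss in the dimension~\cite{MWW09}.
Dimension-free de Finetti theorems in this norm are due to Jeronimo, Wu and
Xu~\cite{JWX26}, for one or two symmetric parties; see also
Miyamoto~\cite{Miy26}. What we add is that purity, used as the potential and
combined with the two-copy test, handles any number of parties at once.

\subsubsection{Agnostic Product-State Learning Algorithm}

The learner fixes its output one block at a time and conditions $\rho$ on the
part already fixed. Each block is a single qudit, or a maximal interval on
which a greedily chosen product state $e$ loses at most $\eta$ of the
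probability mass. There are $O(1/\eta)$ blocks. Within a block, the problem
becomes linear after expanding around $e$, with an error of order
$\eta^{3/2}/\sqrt\vep$. We guess the solution of the linear problem in a
subspace of bounded dimension. For $\eta\approx\vep^3$ the errors add up to
$O(\vep)$.

Sweeping over the qudits, expanding around a product state and discarding small
eigenvalues all occur in~\cite{Bakshi}. Bernasconi and Malavolta~\cite{BM26}
also compress prefixes and telescope the discarded mass. From~\cite{BHN26} we
take the use of a bounded number of blocks, and the idea of guessing, in the
high eigenspace of a marginal, a vector which that marginal dominates. The
difference is that our blocks are chosen adaptively. This confines the guess to
a known space of dimension at most $nd$, where it can be made classically.

\subsection{Use of AI Tools}

This paper was written by an AI model. Its proofs have not been refereed or
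formally verified.

\section{Preliminaries}

\subsection{Basic Notation}

We work on $\mathcal H=\mathcal H_1\otimes\cdots\otimes\mathcal H_n$ and call
the factors \emph{sites}. Outside the algorithms, their finite dimensions may
differ. We write $\|\cdot\|$ for the Euclidean and operator norms and
$\|\cdot\|_2$ for the Hilbert--Schmidt norm. The trace distance of unit vectors
is $\dist(f,g)=\sqrt{1-|\ip fg|^2}$. The definition of $\Fprod$ applies to any
$\tau\ge0$, and $\Fprod(\psi)$ means $\Fprod(\proj\psi)$.

The marginal of $\tau$ on a set $B$ of sites is $\tau^B$. For a product state
$u$ on the sites $[i]=\{1,\dots,i\}$, put
\begin{equation}
  \tau_u:=(\bra u\otimes I)\,\tau\,(\ket u\otimes I).
\end{equation}
This is an unnormalized operator on the remaining sites, and a number if
$i=n$. Its trace does not increase when $u$ is extended.

Qudits are encoded in binary. An operation is a one- or two-qubit gate, an
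arithmetic step, or the drawing of a random number. In an exponent,
$\widetilde O$ hides only logarithms of its argument.

\subsection{$k$-copy Product State Tester}

On $\mathcal H^{\otimes k}$, let $W_{i,\pi}$ permute the $k$ copies of site $i$
according to $\pi\in S_k$. The $k$-copy product test is given by
\begin{equation}
  Q_{k,i}:=\frac1{k!}\sum_{\pi\in S_k}W_{i,\pi},\qquad
  Q_k:=\prod_{i=1}^nQ_{k,i},\qquad
  Z_k(\tau):=\Tr[Q_k\tau^{\otimes k}].
\end{equation}
The projector $Q_k$ fixes $\ket x^{\otimes k}$ for each product state $x$, so
\begin{equation}\label{eq:complete}
  Z_k(\tau)\ge\Fprod(\tau)^k\qquad\text{for all }\tau\ge0.
\end{equation}

Call a state of $k$ copies \emph{locally symmetric} if it is supported on the
range of $Q_k$. All its one-copy marginals are then equal. Since
$Q_k\le I\otimes Q_{k-1}$, the other copies stay locally symmetric if one copy
is discarded, or is measured with any outcome.

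For $\tau\ge0$ let $\Rej(\tau):=\Tr[(I-Q_2)\tau^{\otimes2}]$. Given unit
vectors $e_i\in\mathcal H_i$, write
$e_{<i}=e_1\otimes\cdots\otimes e_{i-1}$ and
\begin{equation}\label{eq:At}
  A_i:=(\tau_{e_{<i}})^{\{i\}},\qquad t_0:=\Tr\tau,\qquad t_i:=\ev{e_i}{A_i}.
\end{equation}
Thus $A_i$ is the marginal of site $i$ conditioned on the earlier vectors, and
$\Tr A_i=t_{i-1}$.

\begin{lemma}[The two-copy test]\label{lem:two-copy}
For every $\tau\ge0$ and every choice of $e_1,\dots,e_n$,
\begin{equation}\label{eq:rej-sum}
  \Rej(\tau)\ge\frac12\sum_{i=1}^nt_{i-1}\bigl(t_{i-1}-\|A_i\|\bigr).
\end{equation}
In particular, $\Rej(\tau)\ge\frac14\bigl((\Tr\tau)^2-\Fprod(\tau)^2\bigr)$.
\end{lemma}

\begin{proof}
Splitting according to the first site that rejects,
\[
  I-Q_2=\sum_iQ_{2,1}\cdots Q_{2,i-1}(I-Q_{2,i})
  \ge\sum_i\proj{e_{<i}}^{\otimes2}\otimes(I-Q_{2,i}).
\]
The trace of the $i$th term on the right against $\tau^{\otimes2}$ is
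$\frac12(t_{i-1}^2-\Tr A_i^2)$, and $\Tr A_i^2\le t_{i-1}\|A_i\|$. This
gives~\eqref{eq:rej-sum}. Now choose each $e_i$ in turn to be a top eigenvector
of $A_i$. Then $\|A_i\|=t_i$ and
$t_{i-1}(t_{i-1}-t_i)\ge\frac12(t_{i-1}^2-t_i^2)$. The sum telescopes, and
$t_n\le\Fprod(\tau)$.
\end{proof}

\section{A Fully Tolerant Tester}\label{sec:tester}

\subsection{The $k$-copy Product Test}

Theorem~\ref{thm:tester} rests on one inequality.

\begin{theorem}\label{thm:sandwich}
For every density operator $\rho$ on $\mathcal H$ and every $k\ge1$,
\begin{equation}
  \Fprod(\rho)^2\le Z_k(\rho)^{2/k}\le\Fprod(\rho)^2+\frac{16}{\sqrt k}.
\end{equation}
\end{theorem}

The lower bound is~\eqref{eq:complete}. Subsection~\ref{sec:purity} proves the
upper bound, and Subsection~\ref{sec:test-alg} turns it into an algorithm.

\subsection{Purity Increment}\label{sec:purity}

The first lemma converts correlation into purity.

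\begin{lemma}[Purity increment]\label{lem:purity}
Let $\omega$ be a state on $\mathcal H\otimes\mathcal H$ with both marginals
equal to $\sigma$. There is a measurement of the first copy such that the
conditional state $\sigma'$ of the second satisfies
\begin{equation}
  \E\sigma'=\sigma,\qquad
  \E\|\sigma'\|_2^2\ge\|\sigma\|_2^2+\tfrac12\|\omega-\sigma\otimes\sigma\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Any measurement has $\E\sigma'=\sigma$, so its gain
$\E\|\sigma'\|_2^2-\|\sigma\|_2^2$ equals $\E\|\sigma'-\sigma\|_2^2$.
Diagonalize $\sigma=\sum_{\mu=1}^Dp_\mu\proj\mu$, where $D=\dim\mathcal H$, and
write
$\omega-\sigma\otimes\sigma=\sum_{\mu,\nu}\ket\mu\!\bra\nu\otimes K_{\mu\nu}$.
Tracing out the first copy shows that $\sum_\mu K_{\mu\mu}=0$. We compare two
measurements.

First measure in the eigenbasis. Outcome $\mu$ has probability $p_\mu$ and
gives $\sigma'-\sigma=K_{\mu\mu}/p_\mu$, while $K_{\mu\mu}=0$ if $p_\mu=0$. The
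gain is therefore at least $\sum_\mu\|K_{\mu\mu}\|_2^2$.

Next use the POVM with elements $4^{-D}\proj g$, where
$g\in\{\pm1,\pm\mathrm i\}^D$. Since $\ev g\sigma=1$, the outcome $g$ is
uniform, and $\sigma'-\sigma=\sum_{\mu\ne\nu}\bar g_\mu g_\nu K_{\mu\nu}$. The
functions $\bar g_\mu g_\nu$ with $\mu\ne\nu$ are orthonormal, so the gain is
$\sum_{\mu\ne\nu}\|K_{\mu\nu}\|_2^2$.

The two gains sum to at least $\|\omega-\sigma\otimes\sigma\|_2^2$. Take the
measurement with the larger one.
\end{proof}

\begin{lemma}[A de Finetti inequality]\label{lem:definetti}
Let $\psi\in\mathcal H$ be a unit vector, and let $\sigma$ be the one-copy
marginal of a locally symmetric state of $j\ge1$ copies. Then
\begin{equation}
  \ev\psi\sigma^2\le\Fprod(\psi)^2+\frac8{\sqrt j}.
\end{equation}
\end{lemma}

\begin{proof}
Put $F=\Fprod(\psi)$ and $h(\sigma)=\max\{0,\ev\psi\sigma^2-F^2\}$. The
function $h^2$ is convex. We first show that every state $\sigma$ satisfies
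\begin{equation}\label{eq:h-rej}
  h(\sigma)^2\le32\Rej(\sigma^2).
\end{equation}
Let $t=\|\sigma\|_2^2$ and $s=\Fprod(\sigma^2)$, and let $P=\proj x$ for a
product state $x$ attaining $s$. The two terms of
$\sigma-P\sigma P=\sigma(I-P)+(I-P)\sigma P$ are orthogonal, and each has
squared Hilbert--Schmidt norm at most $t-s$. Since $P\sigma P\le P$, the number
$\lambda=\ev\psi\sigma$ satisfies $\lambda\le F+\sqrt{2(t-s)}$. Also
$\lambda^2\le t$. We may assume $\lambda>F$, and then
\[
  h(\sigma)^2\le4\lambda^2(\lambda-F)^2\le8t(t-s)\le8(t^2-s^2)\le32\Rej(\sigma^2)
\]
by Lemma~\ref{lem:two-copy}.

Next we prove by induction on $j$ that every $\sigma$ as in the statement
satisfies
\begin{equation}\label{eq:induction}
  \|\sigma\|_2^2+\frac{j-1}{64}\,h(\sigma)^2\le1 .
\end{equation}
This is clear for $j=1$. For $j\ge2$, the two-copy marginal $\omega$ has
$(I-Q_2)\omega=0$, so
\[
  \|\omega-\sigma\otimes\sigma\|_2^2
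  \ge\|(I-Q_2)(\sigma\otimes\sigma)\|_2^2
  =\Rej(\sigma^2)\ge\frac{h(\sigma)^2}{32}.
\]
Measure one copy as in Lemma~\ref{lem:purity}. Each outcome leaves a locally
symmetric state of $j-1$ copies with one-copy marginal $\sigma'$. By the
induction hypothesis and convexity,
\[
  1\ge\E\|\sigma'\|_2^2+\frac{j-2}{64}\E h(\sigma')^2
  \ge\|\sigma\|_2^2+\frac1{64}h(\sigma)^2+\frac{j-2}{64}h(\sigma)^2,
\]
which is~\eqref{eq:induction}. Finally
$\|\sigma\|_2^2\ge h(\sigma)\ge h(\sigma)^2/64$, so~\eqref{eq:induction} gives
$j\,h(\sigma)^2\le64$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sandwich}]
Write $F=\Fprod(\rho)$ and $Z=Z_k(\rho)>0$. Let $\psi$ purify $\rho$, and
regard the purifying register as site $n+1$. Maximizing over that site first
shows that $\Fprod(\psi)=F$. The unit vector
\[
  \ket\Phi:=Z^{-1/2}(Q_k\otimes I)\ket\psi^{\otimes k}
\]
is locally symmetric on all $n+1$ sites. Indeed, permuting the copies of site
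$n+1$ acts on $\ket\psi^{\otimes k}$ as the inverse permutation on all other
sites, and $Q_k$ absorbs that. Measure the copies of $\Phi$ one after another
with $\{\proj\psi,I-\proj\psi\}$. All $k$ outcomes are $\psi$ with probability
$|\ip{\psi^{\otimes k}}\Phi|^2=Z$. When $j$ copies remain, their conditional
state is locally symmetric, so Lemma~\ref{lem:definetti} bounds the probability
that the next outcome is $\psi$. With the AM--GM inequality,
\[
  Z^{2/k}\le\prod_{j=1}^k\Bigl(F^2+\frac8{\sqrt j}\Bigr)^{1/k}
  \le F^2+\frac1k\sum_{j=1}^k\frac8{\sqrt j}
  \le F^2+\frac{16}{\sqrt k}.\qedhere
\]
\end{proof}

\subsection{The Tolerant Testing Algorithm}\label{sec:test-alg}

Because $Q_k$ is an average of permutations, the usual Hadamard test estimates
$Z_k$ without a Schur transform.

\begin{parameterbox}
\[
  \Delta:=a-b,\qquad
  k:=\left\lceil\Bigl(\frac{32}{a\Delta}\Bigr)^2\right\rceil,\qquad
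  T:=\left\lceil32\,a^{-2k}\log\frac1\delta\right\rceil .
\]
\end{parameterbox}

\begin{protocol}[Tolerant tester]\label{prot:tester}
Run the following $T$ times, and accept if the average outcome is at least
$\frac34a^k$.
\begin{enumerate}
\item Draw $\pi_1,\dots,\pi_n\in S_k$ independently and uniformly.
\item Apply $\prod_iW_{i,\pi_i}$ to $k$ fresh copies of $\rho$, controlled on a
qubit in the state $\ket+$.
\item Measure Pauli $X$ on that qubit, obtaining $\pm1$.
\end{enumerate}
\end{protocol}

\begin{proof}[Proof of Theorem~\ref{thm:tester}]
Each outcome has mean
$\E\operatorname{Re}\Tr[\prod_iW_{i,\pi_i}\,\rho^{\otimes k}]=Z_k(\rho)$. If
$\Fprod(\rho)\ge a$, this is at least $a^k$. If $\Fprod(\rho)\le b$, then
Theorem~\ref{thm:sandwich} and $b^2\le a^2-a\Delta$ give
\[
  Z_k(\rho)\le\Bigl(a^2-\frac{a\Delta}2\Bigr)^{k/2}
  \le a^k\exp(-k\Delta/4)\le\frac{a^k}2 .
\]
By Hoeffding's inequality the protocol errs with probability at most
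$\exp(-Ta^{2k}/32)\le\delta$. Since $a\ge\Delta$, we have $k=O(\Delta^{-4})$,
and the number of copies is
$kT=2^{\widetilde O(\Delta^{-4})}\log\frac2\delta$. Each run uses
$O(nk\log d)$ controlled swaps of qubits.
\end{proof}

\begin{remark}[Polynomially many copies]
If gates are not counted, Theorem~\ref{thm:sandwich} even gives a tester with
$\widetilde O(\Delta^{-8})\log\frac2\delta$ copies. Let $x$ attain
$F=\Fprod(\rho)$, and put $\zeta=\Delta/8$ and $C=\zeta^{-256/\zeta^4}$. Then
$Z_j(\rho)\le C(F+\zeta)^j$ for all $j\ge0$: use the theorem if
$j\ge256/\zeta^4$, and $Z_j\le1$ otherwise. On
$N=\lceil\zeta^{-2}\log C\rceil$ copies define
\[
  G:=\sum_{S\subseteq[N]}\zeta^{|S|}Q_S,\qquad
  M:=\frac{\log G}{N\log(1+\zeta)},
\]
where $Q_S$ is $Q_{|S|}$ acting on the copies in $S$, and $Q_\varnothing=I$. We
have $(I+\zeta\proj x)^{\otimes N}\le G\le(1+\zeta)^NI$. As the logarithm is
operator monotone, $0\le M\le I$ and $\Tr[M\rho^{\otimes N}]\ge F$. Also
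$\Tr[G\rho^{\otimes N}]\le C(1+\zeta(F+\zeta))^N$, so Jensen's inequality gives
$\Tr[M\rho^{\otimes N}]\le(1+\zeta)(F+2\zeta)\le F+\Delta/2$. It suffices to
measure $M$ a total of $O(\Delta^{-2}\log\frac2\delta)$ times.
\end{remark}

\section{A Fixed Parameter Tractable Learner}\label{sec:learner}

\subsection{Overview of the Learning Algorithm}

The learner holds a product state $u$ on an initial segment of the sites. The
best completion of $u$ has fidelity $\Fprod(\rho_u)$. A round chooses the next
block (Subsection~\ref{sec:scan}) and extends $u$ over it
(Subsection~\ref{sec:guess}). We show that a successful round lowers
$\Fprod(\rho_u)$ by $O(\vep^4)$, whereas two rounds lower $\Tr\rho_u$ by
$\Omega(\vep^3)$ unless they finish the sweep.

For a product state $e$ on a block $B$, let $V_e$ be the span of the product
states that differ from $e$ on at most one site. Its dimension is
$1+|B|(d-1)$, and it is all of $\C^d$ if $|B|=1$. We use the following routine
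combination of tomography~\cite{GKKT20,HKP20} and the power method, proved in
Appendix~\ref{app:top}.

\begin{lemma}[Approximate top eigenvector]\label{lem:top}
Suppose we know a product state $u$ on an initial segment, a product state $e$
on a block $B$ of further sites, and fewer than $D:=\dim V_e$ orthonormal
vectors in $V_e$. Let $W$ be their orthogonal complement in $V_e$, let
$A=(\rho_u)^B$, and let $\xi,\beta\in(0,1/2]$. We can compute a unit vector
$g\in W$ such that, with probability at least $1-\beta$,
\begin{equation}\label{eq:top}
  \ev fA-\ev gA\le\xi^2+2\xi\dist(f,g)\qquad\text{for all unit }f\in W.
\end{equation}
Up to factors $\poly\log\frac{nd}{\xi\beta}$, this takes $D\xi^{-2}$ copies and
$ndD\xi^{-2}+D^2\xi^{-4}$ operations.
\end{lemma}

We can also estimate $\Tr\rho_u$ by counting, since it is the probability of
finding the first sites of $\rho$ in the state $u$.

\begin{parameterbox}
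\[
  \kappa:=\frac1{\lceil12000/\vep\rceil},\qquad
  \eta:=\kappa^3,\qquad\theta:=\kappa^4,\qquad m:=\frac{130}\eta .
\]
A round makes at most $2n+1+1/\theta$ estimates and calls to
Lemma~\ref{lem:top}. Each is allowed failure probability
$\beta:=1/(4n+2+2/\theta)$. With probability at least $1/2$ none of them
fails, and we then call the round \emph{accurate}.
\end{parameterbox}

In the next two subsections we fix $u$, put $\tau=\rho_u$, and renumber the
remaining sites $1,2,\dots$.

\subsection{Greedy Blocks}\label{sec:scan}

We use the notation $A_i,t_i$ of~\eqref{eq:At}.

\begin{protocol}[Choosing a block]\label{prot:scan}
Compute an estimate $\hat t_0$ of $t_0$ to within $\eta/8$. Then do the
following for $i=1,2,\dots$.
\begin{enumerate}
\item Obtain $e_i$ by applying Lemma~\ref{lem:top} to $A_i$, with $W=\C^d$ and
$\xi=\theta/\sqrt n$.
\item Compute an estimate $\hat t_i$ of $t_i$ to within $\eta/8$. Halt if
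$\hat t_0-\hat t_i>3\eta/4$.
\end{enumerate}
If the loop halts at $i=j$, let $B=[\max\{1,j-1\}]$. If it runs out of sites,
let $B$ contain all of them. Return $B$ and $e=\bigotimes_{i\in B}e_i$.
\end{protocol}

\begin{lemma}[Properties of the block]\label{lem:scan}
Suppose that $\Fprod(\tau)\ge\kappa$ and the round is accurate.
\begin{enumerate}[label=(\roman*)]
\item If $|B|\ge2$, then $\Tr[(I-\proj e)\tau^B]\le\eta$.
\item If the loop halts at $j$, then $\Tr\tau_z\le\Tr\tau-\eta/64$ for every
product state $z$ on $[j]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Whenever the loop passes site $i$ without halting, $t_0-t_i\le\eta$. Taking
$i=|B|$ gives (i).

For (ii), note that $t_0\ge\Fprod(\tau)\ge\kappa$. Hence
$t_{i-1}\ge t_0-\eta\ge t_0/2\ge\kappa/2$ for $i\le j$. Let
$\ell_i=t_{i-1}-t_i$ be the mass lost at site $i$, and let
$L_i=t_{i-1}-\|A_i\|\le\ell_i$ be the least possible loss there. Let $f$ be a
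top eigenvector of $A_i$ and $s=\dist(f,e_i)$. From $A_i\ge\|A_i\|\proj f$ we
get $\ell_i\ge\|A_i\|s^2$, and so $t_{i-1}s^2\le\ell_i+L_i\le2\ell_i$.
By~\eqref{eq:top},
\[
  \ell_i-L_i\le\xi^2+2\xi s
  \le\xi^2+\frac{4\xi^2}{t_{i-1}}+\frac{t_{i-1}s^2}4
  \le\frac{10\xi^2}\kappa+\frac{\ell_i}2 .
\]
Thus $\ell_i\le2L_i+20\kappa^7/n\le2L_i+\eta/(4n)$. Halting implies
$\sum_{i\le j}\ell_i\ge\eta/2$, so $\sum_{i\le j}L_i\ge\eta/8$. Applying
\eqref{eq:rej-sum} and~\eqref{eq:complete} to $\tau^{[j]}$ now gives
\[
  \frac{t_0\eta}{32}\le\Rej(\tau^{[j]})\le t_0^2-(\Tr\tau_z)^2
  \le2t_0\,(t_0-\Tr\tau_z).\qedhere
\]
\end{proof}

\subsection{Guessing and Rounding}\label{sec:guess}

\begin{protocol}[Choosing a state on the block]\label{prot:guess}
Given $B$ and $e$, let $r=\min\{\dim V_e,1/\theta\}$.
\begin{enumerate}
\item Obtain $g_1,\dots,g_r$ by applying Lemma~\ref{lem:top} to $\tau^B$ with
$\xi=\theta/3$, each time in the orthogonal complement of the vectors already
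found.
\item Draw a uniformly random unit vector $p$ in
$E:=\operatorname{span}\{g_1,\dots,g_r\}$.
\item If $|B|=1$, return $z=p$. Otherwise write
\[
  p\propto e+\sum_{i\in B}p_i\otimes\bigotimes_{l\in B\setminus\{i\}}e_l,
  \qquad p_i\perp e_i,
\]
and return the product state $z\propto\bigotimes_{i\in B}(e_i+p_i)$. If
$\ip ep=0$ prevents this, return $e$.
\end{enumerate}
\end{protocol}

\begin{lemma}[Loss on one block]\label{lem:guess}
Suppose that $\Fprod(\tau)\ge\kappa$ and the round is accurate. With
probability at least $\theta^{1/\theta}$ over $p$,
\begin{equation}\label{eq:loss}
  \Fprod(\tau_z)\ge\Fprod(\tau)-41\theta .
\end{equation}
\end{lemma}

\begin{proof}
Let $y\otimes x$ attain $\Fprod(\tau)$, with $y$ on $B$ and $x$ on the later
sites. Put $G=(I\otimes\bra x)\tau(I\otimes\ket x)$ and
$w=Gy/\sqrt{\ev yG}$. By Cauchy--Schwarz, $\proj w\le G\le\tau^B$. In
particular, every product state $v$ on $B$ satisfies
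\begin{equation}\label{eq:w}
  |\ip vw|^2\le\ev vG\le\Fprod(\tau_v)\le\Fprod(\tau)=|\ip yw|^2,
\end{equation}
and $\kappa\le\|w\|^2\le1$. It suffices to show that
$|\ip zw|^2\ge|\ip yw|^2-41\theta$. Let $P$ and $P_E$ be the projectors onto
$V_e$ and $E$.

\medskip\noindent\textit{Guessing.}
If $E\ne V_e$, then $r=1/\theta$, so $\ev{g_l}{\tau^B}\le\theta$ for some $l$.
By~\eqref{eq:top}, each unit $f\in V_e$ orthogonal to $E$ then has
$|\ip fw|^2\le\ev f{\tau^B}\le2\theta$. In all cases, therefore,
$\|P_Ew\|^2\ge\|Pw\|^2-2\theta$. A uniform unit vector in $\C^r$ has squared
overlap at least $1-\theta$ with a fixed unit vector with probability
$\theta^{r-1}$. So with probability at least $\theta^{1/\theta}$,
\begin{equation}\label{eq:good-guess}
  |\ip pw|^2\ge\|Pw\|^2-3\theta .
\end{equation}
Assume this from now on. If $|B|=1$, then $P=I$ and $z=p$, and we are done.

\medskip\noindent\textit{Rounding.}
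Let $|B|\ge2$ and $\gamma=\sqrt\eta/\|w\|\le\kappa\le1/10$. By
Lemma~\ref{lem:scan}(i), $|\ip ew|^2\ge\|w\|^2-\eta$. Thus $e$ is within trace
distance $\gamma$ of $w/\|w\|$, and $\|(I-P)w\|\le\gamma\|w\|$. By
\eqref{eq:w} and~\eqref{eq:good-guess}, both $|\ip yw|^2$ and $|\ip pw|^2$ are
at least $\|w\|^2-2\eta$. The triangle inequality puts $y$ and $p$ within
$(1+\sqrt2)\gamma$ of $e$, so
\begin{equation}\label{eq:near}
  \max\bigl\{|\ip ey|^{-2},\,|\ip ep|^{-2}\bigr\}
  \le\frac1{1-6\gamma^2}\le1+7\gamma^2 .
\end{equation}
Consider a product state $v\propto\bigotimes_i(e_i+v_i)$ with $v_i\perp e_i$
and $s:=\sum_i\|v_i\|^2\le1$. Expanding the product gives
\[
  \|(I-P)v\|^2\le\prod_i(1+\|v_i\|^2)-1-s\le\exp(s)-1-s\le s^2 .
\]
For $v=y$ we have $1+s\le|\ip ey|^{-2}$, and for $v=z$ we have
$1+s=|\ip ep|^{-2}$. By~\eqref{eq:near}, both $(I-P)y$ and $(I-P)z$ have norm
at most $7\gamma^2$. By construction $Pz$ is a multiple of $p$, and its norm is
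at least $1-49\gamma^4\ge1-5\gamma^3$. Splitting the inner products along $P$
and $I-P$ yields
\[
  |\ip zw|\ge|\ip pw|-12\gamma^3\|w\|,\qquad
  \|Pw\|\ge|\ip yw|-7\gamma^3\|w\| .
\]
The four quantities compared here lie in $[0,\|w\|]$, and
$\gamma^3\|w\|^2=\gamma\eta\le\theta$. Passing to squares and
using~\eqref{eq:good-guess},
\[
  |\ip zw|^2\ge|\ip pw|^2-24\theta\ge\|Pw\|^2-27\theta
  \ge|\ip yw|^2-41\theta.\qedhere
\]
\end{proof}

\subsection{The FPT Learning Algorithm}

\begin{protocol}[Closest product state learner]\label{prot:learner}
Let $p_*=(\theta^{1/\theta}/2)^m$ and $R=\lceil p_*^{-1}\log(2/\delta)\rceil$.
\begin{enumerate}
\item Run $R$ independent trials. A trial starts with $u$ empty and stops after
$m$ rounds, or earlier if $u$ covers all sites. A round runs
Protocols~\ref{prot:scan} and~\ref{prot:guess} and replaces $u$ by
$u\otimes z$. Any sites left uncovered receive $\ket0$.
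\item Estimate the fidelities of the $R$ candidates to within $\vep/4$, with
total failure probability $\delta/2$. Output the one whose estimate is highest.
\end{enumerate}
\end{protocol}

\begin{proof}[Proof of Theorem~\ref{thm:learner}]
If $\Fprod(\rho)<\vep$, any output is correct, so let $\Fprod(\rho)\ge\vep$.
Call a round \emph{good} if it is accurate and satisfies~\eqref{eq:loss}. As
long as all rounds of a trial are good,
\begin{equation}\label{eq:invariant}
  \Fprod(\rho_u)\ge\Fprod(\rho)-41\theta m=\Fprod(\rho)-5330\kappa
  \ge\Fprod(\rho)-\frac\vep2\ge\kappa .
\end{equation}
By Lemma~\ref{lem:guess}, the next round is then good with conditional
probability at least $\theta^{1/\theta}/2$. Hence all rounds of a trial are
good with probability at least $p_*$.

Such a trial covers every site. Otherwise the loop of Protocol~\ref{prot:scan}
halted in all $m$ rounds. If it halts at $j$, then that round and the next
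together cover $[j]$, so they lower $\Tr\rho_u$ by at least $\eta/64$, by
Lemma~\ref{lem:scan}(ii). Over $m/2$ disjoint pairs of rounds the trace would
fall by at least $65/64$, which is impossible. By~\eqref{eq:invariant}, the
trial therefore ends with $\ev u\rho\ge\Fprod(\rho)-\vep/2$. Some trial does so
except with probability $\delta/2$, and the selection step loses at most
another $\vep/2$.

A round calls Lemma~\ref{lem:top} at most $n$ times with $D=d$ and
$\xi^{-2}=n/\theta^2$, and at most $1/\theta$ times with $D\le nd$ and
$\xi^{-2}=9/\theta^2$. Up to factors $\poly(1/\vep,\log nd)$, either kind of
call takes $nd$ copies and $n^2d^2$ operations. The estimates of probabilities
cost no more, apart from a factor $\log(R/\delta)$ in the selection step. There
are at most $mR=2^{\widetilde O(\vep^{-7})}\log\frac2\delta$ rounds, which
gives the stated bounds.
\end{proof}

\begin{thebibliography}{WRG+26}

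\bibitem[BBK+24]{Bakshi}
A.~Bakshi, J.~Bostanci, W.~Kretschmer, Z.~Landau, J.~Li, A.~Liu, R.~O'Donnell
and E.~Tang. Learning the closest product state. arXiv:2411.04283, 2024.

\bibitem[BHN26]{BHN26}
Z.~Bao, J.~Helsen and T.~Nguyen. Fully tolerant product state testing and
closest product state learning. arXiv:2610.01979, 2026.

\bibitem[BRS11]{BRS11}
B.~Barak, P.~Raghavendra and D.~Steurer. Rounding semidefinite programming
hierarchies via global correlation. In \emph{FOCS}, 2011.

\bibitem[BJW26]{BJW26}
J.~Beckey, F.~G. Jeronimo and P.~Wu. An optimal analysis of the product test.
arXiv:2607.21477, 2026.

\bibitem[BM26]{BM26}
M.~Bernasconi and G.~Malavolta. Polynomial-time algorithms for nuclear tensor
norms and multipartite quantum separability. arXiv:2610.03637, 2026.

\bibitem[BH13]{BH13}
F.~G.~S.~L. Brand\~ao and A.~W. Harrow. Quantum de Finetti theorems under local
measurements with applications. In \emph{STOC}, 2013.

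\bibitem[GKKT20]{GKKT20}
M.~Gu\c{t}\u{a}, J.~Kahn, R.~Kueng and J.~A. Tropp. Fast state tomography with
optimal error bounds. \emph{J. Phys. A}, 53:204001, 2020.

\bibitem[HM13]{HM13}
A.~W. Harrow and A.~Montanaro. Testing product states, quantum Merlin--Arthur
games and tensor optimization. \emph{J. ACM}, 60(1), 2013.

\bibitem[HKP20]{HKP20}
H.-Y. Huang, R.~Kueng and J.~Preskill. Predicting many properties of a quantum
system from very few measurements. \emph{Nature Physics}, 16:1050--1057, 2020.

\bibitem[JWX26]{JWX26}
F.~G. Jeronimo, P.~Wu and H.~Xu. Optimal quantum de Finetti theorems via argmax
rounding. arXiv:2608.02590, 2026.

\bibitem[MWW09]{MWW09}
W.~Matthews, S.~Wehner and A.~Winter. Distinguishability of quantum states
under restricted families of measurements with an application to quantum data
hiding. \emph{Comm. Math. Phys.}, 291:813--843, 2009.

\bibitem[Miy26]{Miy26}
M.~Miyamoto. Near-optimal gap amplification for nonnegative unentangled quantum
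proofs. arXiv:2608.07986, 2026.

\bibitem[SY22]{SY22}
A.~She and H.~Yuen. Unitary property testing lower bounds by polynomials.
arXiv:2210.05885, 2022.

\bibitem[SW22]{SW22}
M.~Soleimanifar and J.~Wright. Testing matrix product states. In \emph{SODA},
2022.

\bibitem[Tro12]{Tro12}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem[WRG+26]{WRGYG26}
L.~T. Weinbrenner, A.~Rico, K.~Goodenough, X.-D. Yu and O.~G\"uhne. Complete
hierarchies for the geometric measure of entanglement. arXiv:2601.23243, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:top}}\label{app:top}

The argument is standard, and is included to account for the costs. Here
$\widetilde O$ hides factors $\poly\log\frac{nd}{\xi\beta}$. Let $\Gamma$ be
the compression of $A$ to $V_e$.

\paragraph{Sampling.}
A known unit vector in $\C^d$ is sent to $\ket0$, up to phase, by a Householder
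reflection. The reflection takes $\widetilde O(d)$ gates, by state preparation,
and $O(d)$ operations to apply classically. On a copy of $\rho$, apply these
reflections for all factors of $u$ and $e$. The space $V_e$ becomes the span of
the $D$ strings on $B$ with at most one nonzero symbol, and we store its
vectors in this basis. Test whether the sites of $u$ are all zero and the block
lies in this span. If so, reversibly replace the string by its index, in a
register whose dimension $D'<2D$ is a power of two. This takes
$\widetilde O(nd)$ gates. On success, the unnormalized state of the register is
$\Gamma$, padded with zeros.

\paragraph{Tomography.}
On success, apply a uniformly random Clifford unitary $U$ to the register and
measure it, with outcome $c$. Compute $\phi=U^\dagger\ket c$ in
$\widetilde O(D)$ operations and put $X=(D'+1)\proj\phi-I$. On failure put
$X=0$. The Clifford group is a $2$-design, so
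$\E X=\Gamma$~\cite{GKKT20,HKP20}. On success $X^2=(D'-1)X+D'I$. Hence
$Y=X-\Gamma$ satisfies $\|Y\|\le K$ and $\|\E Y^2\|\le K$, with $K=2D'$.

For $N$ independent centered Hermitian $D'\times D'$ matrices obeying these two
bounds, and $\xi\le1$, the matrix Bernstein inequality~\cite{Tro12} states that
\[
  \Pr\Bigl[\Bigl\|\frac1N\sum_{l=1}^NY_l\Bigr\|\ge\xi\Bigr]
  \le2D'\exp\Bigl(-\frac{N\xi^2}{3K}\Bigr).
\]
So the mean $\widehat\Gamma$ of $N=\widetilde O(D\xi^{-2})$ samples of $X$ has
$\|\widehat\Gamma-\Gamma\|\le\xi$ with probability at least $1-\beta/2$.
Collecting the samples takes $\widetilde O(ndN)$ operations. We store only the
vectors $\phi$.

\paragraph{The power method.}
Let $M$ be the compression of $\widehat\Gamma+I$ to $W$, so that
$\frac12I\le M\le3I$. Multiplying a vector by $M$ takes $O(ND+D^2)$ operations.
Draw a uniform unit vector $v\in W$. With probability at least $1-\beta/2$, its
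squared overlap with a fixed top eigenvector of $M$ is at least $\beta/(2D)$.
Let $g$ be the normalization of $M^sv$. The eigenvalues below $\|M\|-\xi^2/2$
have total weight at most $(2D/\beta)(1-\xi^2/6)^{2s}$ in $g$. For a suitable
$s=\widetilde O(\xi^{-2})$ this is at most $\xi^2/6$, and then
$\ev gM\ge\|M\|-\xi^2$. Computing $g$ takes $\widetilde O(D^2\xi^{-4})$
operations.

Finally, let $f\in W$ be a unit vector. The operator $J=\proj f-\proj g$ has
trace zero and trace norm $2\dist(f,g)$. Therefore
\[
  \Tr[AJ]=\Tr[MJ]+\Tr[(\Gamma-\widehat\Gamma)J]\le\xi^2+2\xi\dist(f,g),
\]
which is~\eqref{eq:top}.\qed

\end{document}
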